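# Sharp Lower Bounds on the Probability of an Equilibrated State for Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A starting state for Markov chain Monte Carlo is equilibrated, in the sense of Skeel, if discarding a fixed number of initial samples cannot improve the mean square error of a long run to second order. For mixing finite-state chains, Skeel characterized these states by an infinite list of inequalities. He asked whether the list can be shortened and how likely a state drawn from the target distribution is to satisfy it. This article treats ergodic chains on any state space, for observables that have positive asymptotic variance and a square-integrable solution of Poisson's equation. It gives a single inequality that certifies equilibration, and it determines the exact worst-case probability of being equilibrated as a function of one time scale. It also shows that if the transition operator has norm $1-\gamma<1$ on square-integrable functions of mean zero, and the observable has statistical inefficiency $\Phi$, then this probability is at least $\gamma\max\{1/2,\Phi/4\}$. For $\Phi\ge1$, reversible four-state chains show that the order $\gamma\Phi$ cannot be improved. In particular, there is no universal positive lower bound.

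## 1 Overview

A Markov chain Monte Carlo calculation usually begins with a stretch of samples that are thrown away. This lowers the bias caused by the starting value, but it also shortens the run, and Fishman [2] showed that the resulting increase in variance can be significant. From some starting states it is best to discard nothing. Skeel [8] calls these states *equilibrated*. One would expect a state drawn from the target distribution to have a fair chance of being equilibrated, and this article determines to what extent that is true.

For a mixing chain with finitely many states, Skeel proves that a state is equilibrated if and only if it satisfies one inequality for each number $m$ of discarded samples [8, Prop. 4]. He also shows that each inequality by itself holds with positive probability, but he gives no bound on that probability. Related second-order expansions of the error are due to Whitt [10] and to Awad and Glynn [1]. Grassmann [5] discusses typical starting states, and Wang and Glynn [9] compute sets of good starting states for reflected Brownian motion using a criterion based on bias. We know of no earlier general quantitative bound on the probability of being equilibrated.

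Section 2 sets out the definitions and the standing assumption that Poisson's equation has a square-integrable solution. Section 3 shows that, on any state space, Skeel's inequalities are sufficient for equilibration if the chain is ergodic, and also necessary if it is mixing. It then replaces them by a single sufficient condition.

The main result, Theorem 1, gives two lower bounds on the probability that this condition holds when the asymptotic variance is positive. One consequence concerns a reversible chain with a spectral gap. If the observable has statistical inefficiency $\Phi>0$, and $\Phi_{\max}$ is the supremum of the inefficiency over all observables, then a random state is equilibrated with probability at least
$$\frac{\Phi}{2\,\Phi_{\max}}.$$

Section 4 uses mixing finite-state chains to show that the first bound of Theorem 1 is exact at every value of its parameter and that the second has the best possible constant. Further examples complete the answers to the three open questions of [8], which are collected in Section 5.

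## 2 Markov Chain Averages

Let $\mathbf x_0,\mathbf x_1,\ldots$ be a Markov chain on a measurable space, with transition kernel $P$ and stationary probability distribution $\pi$. Write $\langle\cdot\rangle_x$ for expectation given $\mathbf x_0=x$, so that $P\phi(x)=\langle\phi(\mathbf x_1)\rangle_x$. Also write $\pi(\phi)=\int\phi\,\mathrm d\pi$, $\|\phi\|^2=\pi(\phi^2)$, and $t^+=\max\{t,0\}$. Statements about states hold for $\pi$-almost every $x$, which for an irreducible finite-state chain means every $x$.

We assume that the stationary chain is ergodic, and we use two classical facts [6].

* (Birkhoff, Wiener.) If $\phi\in L^2(\pi)$ and $\mathbf x_0$ has distribution $\pi$, the averages $N^{-1}\sum_{n<N}\phi(\mathbf x_n)$ converge almost surely to $\pi(\phi)$, and the supremum of their absolute values is square integrable.
* (Hopf.) If $\phi\in L^1(\pi)$, then $N^{-1}\sum_{n<N}P^n\phi\to\pi(\phi)$ almost everywhere.

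Call the chain *mixing* if $P^n\phi\to\pi(\phi)$ almost everywhere for each $\phi\in L^1(\pi)$. For irreducible finite-state chains this is aperiodicity. It holds for all aperiodic positive Harris chains [7, Thm. 14.0.1].

Let $A\in L^2(\pi)$ be a nonconstant observable, and put $\mu=\pi(A)$, $f=A-\mu$, and $\sigma^2=\|f\|^2$. With $\mathbf F_n=\sum_{j<n}f(\mathbf x_j)$, the squared error of a run of length $N$ that omits its first $m$ samples is
$$\mathbf D^2_{m,N}=\left(\frac{\mathbf F_N-\mathbf F_m}{N-m}\right)^2.$$

**Definition 1** (Skeel [8]) *The set $E$ of* equilibrated *states consists of those $x$ for which*
$$\limsup_{N\to\infty}N^2\left\langle\mathbf D^2_{m,N}-\mathbf D^2_{0,N}\right\rangle_x\ge0\quad\text{for all }m\ge1.$$

Our standing assumption on the observable is that Poisson's equation
$$g-Pg=f,\qquad\pi(g)=0,\tag{1}$$
has a solution $g\in L^2(\pi)$. This is automatic for irreducible finite-state chains, and it holds whenever $\sum_n\|P^nf\|<\infty$. Define
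$$\tilde f=g+Pg,\qquad h=f\tilde f=g^2-(Pg)^2,\qquad v=P(g^2)-(Pg)^2\ge0.$$
Since $h=g^2-P(g^2)+v$, the integrable functions $h$ and $v$ have the same mean,
$$\alpha=\pi(h)=\pi(v)=\|g\|^2-\|Pg\|^2\ge0.$$
This is the asymptotic variance, and $\Phi=\alpha/\sigma^2$ is the statistical inefficiency. Finally, let
$$\Delta_m=\sum_{n=0}^{m-1}P^n(2\alpha-h).\tag{2}$$

To compare with [8], write a finite transition matrix as $P=e\pi^{\mathsf T}+Q$, where $e$ is the vector of ones. Then $g=(I-Q)^{-1}f$, and the vector called $c$ in [8] is $(I-Q)^{-1}h$. Hence $\pi(c)=\alpha$, $(I-P)c=h-\alpha$, and $\Delta_m=m\alpha-(I-P^m)c$. Skeel's characterization therefore says that, for a mixing finite-state chain, $x\in E$ if and only if $\Delta_m(x)\ge0$ for all $m\ge1$.

## 3 Ergodic Markov Processes

We first extend the characterization. Working directly with the difference of the two errors avoids the function $c$, which need not exist on a general state space.

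**Proposition 1** *For every $m\ge1$,*
$$\limsup_{N\to\infty}N^2\left\langle\mathbf D^2_{m,N}-\mathbf D^2_{0,N}\right\rangle_x=\Delta_m(x)+2r_m(x),$$
*where*
$$r_m(x)=\limsup_{N\to\infty}\langle\mathbf F_m\,g(\mathbf x_N)\rangle_x\ge0.$$
*Thus $x$ is equilibrated if $\Delta_m(x)\ge0$ for all $m\ge1$. If the chain is mixing, then $r_m=0$ and this condition is also necessary. If the chain is finite and irreducible, and $\bar g_1,\ldots,\bar g_d$ are the $\pi$-averages of $g$ over its cyclic classes, then*
$$r_m(x)=\max_j\ \bar g_j\,\bigl(g(x)-P^mg(x)\bigr).$$

*Proof.* We use the martingale of Gordin and Lifšic [4],
$$\mathbf M_n=\mathbf F_n+g(\mathbf x_n)-g(\mathbf x_0)=\sum_{j<n}\bigl(g(\mathbf x_{j+1})-Pg(\mathbf x_j)\bigr),$$
for which $\langle\mathbf M_n^2\rangle_x=\sum_{j<n}P^jv(x)$. Expanding $\mathbf F_N^2$ gives
$$N^2(\mathbf D^2_{m,N}-\mathbf D^2_{0,N})=\frac{m(2N-m)}{(N-m)^2}(\mathbf F_N-\mathbf F_m)^2-\bigl[\mathbf F_m^2+2\mathbf F_m(\mathbf F_N-\mathbf F_m)\bigr].$$
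Hopf's theorem, applied to $v$ and to $g^2$, shows that $\langle\mathbf M_N^2\rangle_x/N\to\alpha$ and $P^N(g^2)(x)/N\to0$. Hence $\langle(\mathbf F_N-\mathbf F_m)^2\rangle_x/N\to\alpha$, and the expectation of the first term tends to $2m\alpha$.

In the bracket, substitute $\mathbf F_N-\mathbf F_m=\mathbf M_N-\mathbf M_m+g(\mathbf x_m)-g(\mathbf x_N)$. The martingale increment is orthogonal to $\mathbf F_m$, so the bracket has expectation
$$\bigl\langle(\mathbf F_m+g(\mathbf x_m))^2\bigr\rangle_x-P^m(g^2)(x)-2\langle\mathbf F_m\,g(\mathbf x_N)\rangle_x.$$
Because $\mathbf F_m+g(\mathbf x_m)=g(x)+\mathbf M_m$, the first two terms equal
$$g^2+\sum_{n<m}P^nv-P^m(g^2)=\sum_{n<m}P^nh$$
evaluated at $x$. This proves the formula for the limit superior.

By Fubini's theorem, the conclusions of Birkhoff and Wiener for $g$ hold when the chain starts from almost any $x$. Dominated convergence then shows that $N^{-1}\sum_{n<N}g(\mathbf x_n)\to0$ in mean square. So the sequence $\langle\mathbf F_m\,g(\mathbf x_n)\rangle_x$ has Cesàro limit zero, and $r_m(x)\ge0$.

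Suppose the chain is mixing. For an integer $K$, let $g'=g\,1_{\{|g|\le K\}}$ and $g''=g-g'$. The Markov property and dominated convergence give $\langle\mathbf F_m\,g'(\mathbf x_N)\rangle_x\to\langle\mathbf F_m\rangle_x\,\pi(g')$, and $|\pi(g')|=|\pi(g'')|\le\|g''\|$. Also $\langle g''(\mathbf x_N)^2\rangle_x\to\|g''\|^2$. By the Cauchy–Schwarz inequality, $r_m(x)\le2\langle\mathbf F_m^2\rangle_x^{1/2}\|g''\|$, which tends to zero as $K\to\infty$.

For a finite irreducible chain, let $j(N)$ be the cyclic class occupied at time $N$. Then $P^{N-m}g(\mathbf x_m)-\bar g_{j(N)}\to0$. The last formula follows because $\langle\mathbf F_m\rangle_x=g(x)-P^mg(x)$. $\square$

The enumeration over $m$ can be avoided by means of the standard recursion of optimal stopping,
$$u_0=0,\qquad u_n=(h-2\alpha+Pu_{n-1})^+.$$
By induction, the $u_n$ are integrable and nondecreasing in $n$. Let $u$ be their limit, possibly infinite, and let $S=\{x:u(x)=0\}$.

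**Proposition 2** *The function $u$ is the least solution $w$, with values in $[0,\infty]$, of*
$$w\ge h-2\alpha+Pw.\tag{3}$$
*Moreover, $S\subseteq E$. Hence a state is equilibrated if some nonnegative solution of (3) vanishes there. For an irreducible finite-state chain, $u$ is the unique solution of the linear program that minimizes $\pi(w)$ subject to (3) and $w\ge0$.*

*Proof.* By monotone convergence, $u$ satisfies (3), and by induction every nonnegative solution dominates every $u_n$. Since $-\Delta_m=h-2\alpha+P(-\Delta_{m-1})$ with $\Delta_0=0$, induction also gives $-\Delta_m\le u_m\le u$. Proposition 1 now shows that $S\subseteq E$. In the finite case, $c-\min c$ is a nonnegative solution of (3), so $u$ is finite. It is the unique minimizer because $\pi>0$. $\square$

It remains to estimate $\pi(S)$. If $h$ were nonnegative and $\alpha>0$, Hopf's maximal ergodic inequality would give $\pi(S)\ge1/2$. The difficulty is that $h$ can be very negative on a small set. Part (b) of the next lemma controls this effect. Part (c) is a form of Hopf's inequality, with a proof in the manner of Garsia [3].

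**Lemma 1** *Suppose that $2\alpha=1$. Fix $n\ge1$, let $S_n=\{u_n=0\}$ and $C_n=\{u_n>0\}$, and put*
$$W=g^2-u_n,\qquad Z=(Pg)^2-Pu_{n-1}.$$

*(a) Everywhere $W\le g^2$ and $Z\le(Pg)^2$. On $S_n$ we have $W=g^2$, and on $C_n$ we have $W=Z+1$.*

*(b) For every nonincreasing $\psi:\mathbb R\to[0,1]$,*
$$\pi\left(\int_Z^W\psi(t)\,\mathrm dt\right)\le\frac12.$$

*(c) $\int_{C_n}h\,\mathrm d\pi\ge\pi(C_n)$.*

*Proof.* Part (a) is immediate, since $u_n=g^2-(Pg)^2-1+Pu_{n-1}$ on $C_n$.

For (b), the function $\Psi(t)=\int_0^t\psi$ is concave and nondecreasing, with Lipschitz constant at most 1. Since $u_n\ge u_{n-1}$, we have $PW\le Z+v$. Jensen's inequality gives
$$P(\Psi(W))\le\Psi(PW)\le\Psi(Z)+v.$$
Integrating and using stationarity gives $\pi(\Psi(W))-\pi(\Psi(Z))\le\pi(v)=1/2$.

For (c),
$$\int_{C_n}(h-1)\,\mathrm d\pi=\pi(u_n)-\int_{C_n}Pu_{n-1}\,\mathrm d\pi\ge\pi(u_n)-\pi(u_{n-1})\ge0.\qquad\square$$

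For $\alpha>0$, introduce two numbers that do not depend on the scale of $A$:
$$T=\frac{\|Pg\|^2}{\alpha},\qquad R=\frac{\|f\|\,\|\tilde f\|}{\alpha}.$$
The first is a time scale that compares squared bias with variance. The second is the secant of the angle between $f$ and $\tilde f$. Thus $R\ge1$, with equality when $f$ is an eigenfunction of $P$. The parallelogram law gives
$$\|f\|^2+\|\tilde f\|^2=(2+4T)\,\alpha.\tag{4}$$
Define
$$\theta(T)=\max_{L=1,2,\ldots}\frac{L-T}{L(L+1)}.$$
The $L$th line in this maximum meets the convex curve $1/(2+4T)$ at $T=(L-1)/2$ and at $T=L/2$. Therefore $\theta$ is the piecewise linear interpolant of that curve at $T=0,\frac12,1,\ldots$, and
$$\theta(T)\ge\frac1{2+4T}.\tag{5}$$

**Theorem 1** *Let the chain be ergodic, let Eq. (1) have a solution in $L^2(\pi)$, and let $\alpha>0$. Then*
$$\pi(E)\ \ge\ \pi(S)\ \ge\ \max\left\{\theta(T),\ \frac1{2R^2}\right\}.$$

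*Proof.* Scale $A$ so that $2\alpha=1$. The sets $S_n$ decrease to $S$, so it suffices to bound $p=\pi(S_n)$ for a fixed $n$.

*First bound.* For an integer $L\ge1$, take $\psi(t)=(1-\lfloor t\rfloor^+/L)^+$. For every real $z$ we have $\int_z^{z+1}\lfloor t\rfloor^+\,\mathrm dt=z^+$. Hence, on $C_n$,
$$\int_Z^W\psi\ge1-\frac{Z^+}L.$$
On $S_n$ we have $W\ge0$, so
$$\int_Z^W\psi\ge-\int_0^{Z^+}\psi\ge-\frac{Z^+}L-\int_0^\infty\Bigl(\psi-\frac1L\Bigr)^+=-\frac{Z^+}L-\frac{L-1}2.$$
Since $\pi(Z^+)\le\|Pg\|^2=T/2$, Lemma 1(b) yields
$$1-p-\frac T{2L}-\frac{(L-1)p}2\le\frac12.$$
This says that $p\ge(L-T)/(L(L+1))$. Therefore $p\ge\theta(T)>0$.

*Second bound.* Since $R\ge1$, we may assume that $p\le1/2$. Put
$$\xi=\bigl||g|-|Pg|\bigr|=\min\{|f|,|\tilde f|\},\qquad\eta=|g|+|Pg|=\max\{|f|,|\tilde f|\}.$$
Let $X=\pi(\xi^2)$ and $Y=\pi(\eta^2)$. Subscripts $S$ and $C$ denote the same integrals restricted to $S_n$ and $C_n$. We have $X+Y=\|f\|^2+\|\tilde f\|^2$ and $X\le\min\{\|f\|^2,\|\tilde f\|^2\}$, so $XY\le\|f\|^2\|\tilde f\|^2=R^2/4$. It is therefore enough to prove
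$$XY\ge\frac1{8p}.\tag{6}$$

We need two estimates. Since $|h|=\xi\eta$, Lemma 1(c) and the Cauchy–Schwarz inequality give
$$X_CY_C\ge(1-p)^2.\tag{7}$$

For the other, fix $\omega>0$ and take $\psi(t)=1$ for $t\le\omega^2$ and $\psi(t)=\omega/\sqrt t$ for $t>\omega^2$. Then
$$\psi(t)\ge1-\frac{4t^+}{27\omega^2},$$
because $\frac1{2y}+\frac1{2y}+\frac{4y^2}{27}\ge1$ for $y>0$ by the inequality of arithmetic and geometric means. On $C_n$, convexity of $t^+$ and Lemma 1(a) give
$$\int_Z^Wt^+\,\mathrm dt\le\frac{W^++Z^+}2\le\frac{g^2+(Pg)^2}2=\frac{\xi^2+\eta^2}4,$$
and so $\int_Z^W\psi\ge1-(\xi^2+\eta^2)/(27\omega^2)$. On $S_n$,
$$\int_Z^W\psi\ge\int_{(Pg)^2}^{g^2}\psi\ge-2\omega\xi.$$
Lemma 1(b) and the Cauchy–Schwarz inequality now yield
$$\frac12-p\le\frac{X_C+Y_C}{27\omega^2}+2\omega\sqrt{pX_S}.$$
The infimum of the right side over $\omega$ is $\bigl(pX_S(X_C+Y_C)\bigr)^{1/3}$, whence
$$X_S(X_C+Y_C)\ge\frac{(\frac12-p)^3}p.\tag{8}$$

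Inequality (6) follows in three cases.

1. If $1/4\le p\le1/2$, then $8p(1-p)^2\ge1$, so (7) suffices.

2. If $p<1/4$ and $X\ge1/2$, then $(X-\frac12)(Y-\frac12)\ge0$. The first bound, with (4) and (5), gives $X+Y\ge1/(2p)$. Hence
$$XY\ge\frac{X+Y}2-\frac14\ge\frac1{4p}-\frac14\ge\frac1{8p}.$$

3. If $p<1/4$ and $X<1/2$, then $X_SX_C\le X^2/4\le1/16$. By (7) and (8),
$$XY\ge X_SY_C+X_CY_C\ge\frac{(\frac12-p)^3}p-\frac1{16}+(1-p)^2=\frac1{8p}+\frac3{16}-\frac p2\ge\frac1{8p}.\qquad\square$$

The theorem gives bounds that require no knowledge of $g$. Let $s$ be the norm of $P$ on the functions in $L^2(\pi)$ of mean zero. For a reversible chain, $1-s$ is the absolute spectral gap.

**Corollary 1** *(a) If $s=1-\gamma<1$, then every nonconstant $A\in L^2(\pi)$ satisfies*
$$\pi(E)\ge\max\left\{\frac{1-s^2}{2(1+s^2)},\ \frac{1-s}{2(1+s)}\,\Phi\right\}\ge\gamma\max\left\{\frac12,\frac\Phi4\right\}.$$

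*(b) Suppose the chain is reversible and its spectrum on functions of mean zero has supremum $\lambda_2<1$. Let $\Phi_{\max}=(1+\lambda_2)/(1-\lambda_2)$, which is the supremum of $\Phi$ over all observables. Then every $A\in L^2(\pi)$ with $\Phi>0$ satisfies $\pi(E)\ge\Phi/(2\Phi_{\max})$.*

*Proof.* In both cases $I-P$ is invertible on functions of mean zero, so the chain is ergodic and (1) is solvable. Note that $1/R^2=\Phi\alpha/\|\tilde f\|^2$.

In (a), $\|Pg\|\le s\|g\|$ implies $\alpha>0$, $T\le s^2/(1-s^2)$, and
$$\frac{\|\tilde f\|^2}\alpha\le\frac{\|g\|+\|Pg\|}{\|g\|-\|Pg\|}\le\frac{1+s}{1-s}.$$
In (b), integrate the inequality $(1+\lambda)^2\le\Phi_{\max}(1-\lambda^2)$, valid on $[-1,\lambda_2]$, against the spectral measure of $g$. This gives $\|\tilde f\|^2\le\Phi_{\max}\alpha$. Now apply Theorem 1 and (5). $\square$

## 4 Mixing Finite-State Markov Processes

We now show that Theorem 1 is sharp even in the setting of [8]. Recall that, for a mixing chain, a state with $h(x)>2\alpha$ is not equilibrated, because $\Delta_1(x)<0$.

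**Proposition 3** *There are sequences of finite-state chains with positive transition probabilities, and of observables with $\alpha>0$, that realize each of the following limits.*

*(a) For any given $T_0\ge0$: $T\to T_0$ and $\pi(E)\to\theta(T_0)$.*

*(b) For any given integer $K\ge1$: $R\to1+\sqrt K$ and $\limsup\pi(E)\le1/(2K+2)$.*

*Proof.* We prescribe $g$ and obtain the observable from (1). Two kinds of blocks are used. Each has a uniform stationary distribution under which $g$ has mean zero.

A *pair block*, with parameter $0\le\rho<1$, has two states with $g=\pm(1-\rho^2)^{-1/2}$. It switches state with probability $(1-\rho)/2$. Then $Pg=\rho g$ and $h=1$.

A *cycle block*, with parameters $K\in\{0,1,\ldots\}$ and $H\ge0$, has states $(\pm,j)$ for $0\le j\le K$, with $g=\pm\sqrt{H+j}$. The sign stays fixed, and $j$ decreases by one modulo $K+1$. Then $h=1$ for $j\ge1$ and $h=-K$ for $j=0$, so $h$ has mean zero on the block.

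Let $P_0$ be a direct sum of one pair block of weight $q\in(0,\frac12)$ and of cycle blocks of total weight $1-q$. Then $\pi(h)=q$, so $h>2\pi(h)$ except at the cycle states with $j=0$. Now put
$$P_\varepsilon=(1-\varepsilon)P_0+\varepsilon e\pi^{\mathsf T},\qquad A=g-P_\varepsilon g.\tag{9}$$
This chain has positive entries and stationary distribution $\pi$, and $g$ solves its Poisson equation. The quantities $h,\alpha,T,R$ are continuous at $\varepsilon=0$. So, for small $\varepsilon>0$, only states with $j=0$ can be equilibrated. Letting $\varepsilon\to0$ and then $q\to1/2$, we may compute the limits of $T$, of $R$, and of the mass of these states from $P_0$ with $q=\alpha=1/2$.

(a) Write $T_0=(L-1+t)/2$ with $L\ge1$ an integer and $0\le t<1$. Take $\rho=H=0$. Give weights $(1-t)/2$ and $t/2$ to the cycle blocks with $K=L-1$ and $K=L$, omitting the second if $t=0$. The mean of $(Pg)^2$ on a cycle block is $K/2$, so $T=T_0$. The states with $j=0$ have mass
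$$\frac{1-t}{2L}+\frac t{2(L+1)}=\frac{L-T_0}{L(L+1)}=\theta(T_0).$$
Theorem 1 and the continuity of $\theta$ supply the matching lower bound.

(b) Use one cycle block, so that the states with $j=0$ have mass $1/(2K+2)$, and let $H\to\infty$. On this block $\tilde f^2\sim4H$ and $h^2$ has mean $K$. Hence $f^2=h^2/\tilde f^2$ has mean asymptotic to $K/(4H)$. Choose $\rho$ with $(1+\rho)/(1-\rho)=4H/\sqrt K$. On the pair block, $\tilde f^2=4H/\sqrt K$ and $f^2=\sqrt K/(4H)$. Therefore
$$R^2=4\|f\|^2\|\tilde f\|^2\to(K+\sqrt K)\Bigl(1+\frac1{\sqrt K}\Bigr)=(1+\sqrt K)^2.$$
A diagonal sequence completes the proof. $\square$

Part (a) shows that $\theta$ is the exact worst case. By (4) we have $R\le1+2T$, so part (a) with $T_0=0$ also shows that the constant $1/2$ in the second bound is best possible as $R\to1$. Part (b) shows that it is best possible as $R\to\infty$.

These chains are in general far from reversible. Reversibility, however, changes the worst case in Corollary 1(a) by at most a constant factor.

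**Proposition 4** *Let $\gamma>0$ and $\varphi\ge1$ satisfy $4\gamma\varphi<1$. There is a reversible four-state chain with positive transition probabilities, nonnegative eigenvalues, and $s=1-\gamma$, and there is an observable for which*
$$\Phi\ge\varphi\qquad\text{and}\qquad\pi(E)\le\pi(\Delta_1\ge0)\le4\gamma\varphi.$$
*Consequently, the infimum of $\pi(E)$ over reversible chains with $s\le1-\gamma$ and observables with $\Phi\ge\varphi$ lies between $\gamma\varphi/4$ and $4\gamma\varphi$. With no restriction on $\Phi$, it lies between $\gamma/2$ and $4\gamma$.*

*Proof.* Put $p=4\gamma\varphi$ and $\delta=2/(1+\varphi)$, so that $\gamma<\delta\le1$. A state is a pair $(y,i)$ with $y=\pm1$ and $i\in\{0,1\}$. At each step, $y$ changes sign with probability $\gamma/2$. Independently, with probability $\delta$, the label $i$ is redrawn from the distribution that gives mass $p$ to $0$. This is a product of two reversible chains, with eigenvalues
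$$1,\qquad\lambda=1-\gamma,\qquad1-\delta,\qquad\lambda'=\lambda(1-\delta).$$
Let $b_0=1-\lambda^2$, $b_1=1-\lambda\lambda'$, and $b_2=1-\lambda'^2$. Then $b_1\ge\delta$ and
$$b_1\le b_2=b_1+\delta(1-b_1)\le(2-\delta)b_1,$$
so $b_1^2/b_2\ge\delta/(2-\delta)=1/\varphi$. With $\kappa=b_1/(2b_2)\le1/2$, define
$$\zeta=\kappa\,(p-1_{\{i=0\}}),\qquad g=y(1+\zeta),\qquad A=g-Pg.$$
The function $\zeta$ has mean zero and variance $V=\kappa^2p(1-p)\le1/4$, and $Pg=y(\lambda+\lambda'\zeta)$. Hence
$$h=b_0+2b_1\zeta+b_2\zeta^2,\qquad\alpha=b_0+b_2V,\qquad\sigma^2=\gamma^2+(1-\lambda')^2V.$$
At the states with $i=1$, which have mass $1-p$,
$$h-2\alpha\ge-b_0+2b_1\kappa p-2b_2\kappa^2p=-b_0+\frac{pb_1^2}{2b_2}\ge-b_0+2\gamma=\gamma^2>0.$$

To check the inefficiency, use $1+\lambda'-\varphi(1-\lambda')=-\gamma(\varphi-1)$ to get
$$\alpha-\varphi\sigma^2=\gamma\bigl[2-\gamma-\gamma\varphi-(\varphi-1)(1-\lambda')V\bigr].$$
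Here $\gamma+\gamma\varphi\le1/2$ and $(\varphi-1)(1-\lambda')\le\varphi(\gamma+\delta)\le9/4$. So the bracket is at least $3/2-9/16>0$, and $\Phi\ge\varphi$.

The statements about infima follow from Corollary 1(a), taking $\varphi=1$ in the construction for the last one. $\square$

**Example 1** *Take $\gamma=1/20$ and $\varphi=1$, and multiply the observable by 20. For $i=1$ we get $A=3y$ and $g=22y$. For $i=0$ we get $A=-7y$ and $g=12y$. In both cases $Pg=19y$. Thus $h=123$ with probability $4/5$ and $h=-217$ with probability $1/5$, so $\alpha=55$. On four fifths of the target distribution, $\Delta_1=-13$, and it pays to discard the first sample.*

In these constructions a state fails at $m=1$. The next two examples show that the later inequalities are needed as well.

**Example 2** *Let $J$ be any finite nonempty set of positive integers, and let $n=\max J$. A state is a word $(a_0,\ldots,a_n)$ with letters in $\{0,\pm1,\pm2\}$. A step deletes the first letter and appends a uniformly random one. Then $P^{n+1}=e\pi^{\mathsf T}$ with $\pi$ uniform, so the chain is mixing. For $A=a_0-a_1$, we have*
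$$g=a_0,\qquad h=a_0^2-a_1^2,\qquad\alpha=0,\qquad c=a_0^2-2\ne0.$$
*The vanishing of $\alpha$ is the familiar effect of a telescoping sum. Moreover, $\Delta_m=a_m^2-a_0^2$ for $m\le n$ and $\Delta_m=2-a_0^2$ for $m>n$. Choose the word with $a_0=1$, with $a_m=0$ for $m\in J$, and with all other letters equal to 2. At this state $\Delta_m=-1$ for $m\in J$ and $\Delta_m\ge1$ for all other $m\ge1$.*

*The same pattern of signs occurs with $\alpha>0$. Under the perturbation (9), we have $\alpha=2\varepsilon(2-\varepsilon)$, and still $P_\varepsilon^{n+1}=e\pi^{\mathsf T}$. For small $\varepsilon$, the signs for $m\le n+1$ persist by continuity, and $\Delta_{m+1}=\Delta_m+\alpha$ for $m\ge n+1$.*

**Example 3** *The first failure can be arbitrarily late for a reversible chain too. On $\{0,\ldots,n\}$ with $n\ge2$, move up with probability $\varepsilon$ and down with probability $1-\varepsilon$, staying in place when a move is blocked. Let $A(1)=1$, $A(0)=-\varepsilon/(1-\varepsilon)$, and $A=0$ elsewhere, so that $\mu=0$. Then $h=f\tilde f$ vanishes on $\{2,\ldots,n\}$, and*
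$$\Delta_m(n)=2m\alpha>0\quad\text{for }1\le m<n,\qquad\Delta_n(n)=2n\alpha-(1-\varepsilon)^{n-1}h(1).$$
*At $\varepsilon=0$ the matrix $Q$ is nilpotent, so $g=(I-Q)^{-1}f$ is continuous there and tends to the indicator of $\{1,\ldots,n\}$. Hence $h(1)\to1$, $\alpha\to0$, and $\Delta_n(n)\to-1$.*

## 5 Discussion

The three open questions of [8] can now be answered.

The first asks whether the characterization can be simplified. No value of $m$ can be dropped from it (Example 2), and no fixed finite set of values suffices for all reversible chains (Example 3). There is, however, a sufficient condition with no enumeration, namely inequality (3). By Theorem 1 and Proposition 3, the states that it certifies have the same worst-case probability $\theta(T)$ as the full set of equilibrated states.

The second asks whether $c\ne0$ implies $\pi^{\mathsf T}c>0$. Example 2 shows that it does not.

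The third asks for a lower bound on the probability of being equilibrated. When $s<1$, the bound $(1-s)/2$ holds for all $m$ simultaneously and for all square-integrable observables. By Proposition 4, no positive bound holds for all chains, even for reversible chains with four states and even for $m=1$ alone.

Corollary 1(b) shows that slow mixing by itself does not make equilibrated states rare. For a reversible chain with a spectral gap, they can be rare only if the observable's inefficiency is much smaller than that of the slowest observable. Like Definition 1, these conclusions concern the limit $N\to\infty$ with $m$ fixed.

Two constants remain undetermined.

**Open question 1** *For $R\ge2$, can the bound $1/(2R^2)$ be raised to $1/(2+2(R-1)^2)$, the value suggested by Proposition 3(b)?*

**Open question 2** *What is the largest constant $C$ such that $\pi(E)\ge(C-o(1))\gamma$ for all reversible chains with absolute spectral gap $\gamma\to0$? Proposition 4 gives $1/2\le C\le4$.*
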